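# Worst-case optimal sparse orthogonalization

Claude

*Autonomous unpublished manuscript*

**Abstract** The columns of $A\in\mathbb C^{n\times k}$, of condition number at most $\kappa$, are to be made nearly orthonormal by one matrix having $sk$ nonzero entries in arbitrary positions. The worst-case error in the spectral norm is shown to be $q^{\Theta(j)}$, where $q=(\kappa-1)/(\kappa+1)$. If the Gram matrix is only known to have at most $\Delta$ nonzeros per row, for a fixed $\Delta\ge5$, then $j=\log 2s$ for $s\lesssim k^{1/3}$. If it couples neighbours on a planar grid, then $j=s$ for $s\lesssim k^{1/2}$. On grids of dimension $d\ge3$ we have $j=s^{1/(d-1)}$, the lower bound being proved for $j\lesssim\min\{\kappa,k^{1/d}\}$. Polynomial Löwdin orthogonalization attains the first rate, and an incomplete Gram-Schmidt process attains the others. In these ranges a factorized sparse approximate inverse reduces the condition number, in the worst case, by a factor of order $\min\{j,\kappa\}$ and no more. For almost every real Gram matrix on a planar grid, exact orthogonalization requires of the order of $k^{3/2}$ nonzeros.

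**Keywords** sparse orthogonalization, Gram matrix, Löwdin orthogonalization, nested dissection, sparse approximate inverse, lower bound

**MSC(2020)** 65F25, 65F50, 65F08

## 1 Introduction

The subject of this paper is how much orthogonality can be obtained with a given number of nonzero entries. Let $A\in\mathbb C^{n\times k}$ have full column rank and a sparse Gram matrix $G=A^*A$. Huhtanen and Uusitalo [11] formulate approximate orthogonalization as
$$\min_{X\in\mathcal X,\;Q^*Q=I}\|AX-Q\|,\tag{1.1}$$
and study it for polynomials in $G$ and for translated matrices of small rank. They also pose the problem of the sparsest $X$ giving zero [11, Definition 2.2], and they leave open the choice of pattern in an incomplete triangular orthogonalization [11, Section 4].

We let $\mathcal X$ consist of all $X\in\mathbb C^{k\times k}$ whose number of nonzeros satisfies $\operatorname{nnz}(X)\le sk$. The value of (1.1) in the spectral norm is then denoted by $\varepsilon_s(G)$. Such an $X$ need not be triangular, Hermitian or local, and some of its rows and columns may be full. The worst case is taken over all $A$ with $\sigma_1(A)/\sigma_k(A)\le\kappa$ in one of two classes. Throughout, $\kappa>1$ and $q=q(\kappa)=(\kappa-1)/(\kappa+1)$.

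In the *unstructured class*, $G$ has at most $\Delta$ nonzeros per row, where $\Delta\ge5$ is fixed. In the *grid class*, the columns are indexed by $\{1,\dots,N\}^d$ with $d\ge2$ and $k=N^d$, and $G_{uv}=0$ for $|u-v|_\infty>1$. Positive constants depending only on $\Delta$ or $d$ are denoted by $c$ and $C$. The exponent $j$ and the range of $s$ are
$$\begin{array}{lll}j=\log 2s,&1\le s\le ck^{1/3}&\text{(unstructured class)},\\ j=s^{1/(d-1)},&1\le s\le ck^{1-1/d}&\text{(grid class)}.\end{array}\tag{1.2}$$
The main result, Theorem 4.2, is
$$q^{Cj}\le\sup_A\varepsilon_s(A^*A)\le q^{cj}.\tag{1.3}$$
For grids with $d\ge3$ the lower bound additionally assumes $j\le c\kappa$.

In the unstructured class the upper bound is attained by the polynomial process of [11]. Hence, in the worst case, no choice of pattern and entries gains more than a constant factor in the degree. On a grid, a polynomial of degree $j$ generally has of the order of $j^d$ nonzeros per column. Algorithm 1 achieves the same rate with $O(j^{d-1})$ nonzeros per column on average.

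The problem is also that of preconditioning $G$ by a factorized sparse approximate inverse $XX^*$ (see [15], and [3] for recent work). Theorem 3.3 shows that throughout (1.2) the condition number of $A$ may be reducible by no more than a factor $Cj$. This remains so for rectangular $X$, even if $ck/j$ full columns are appended free of charge.

Earlier upper bounds for such general matrices rest on the decay of inverses and inverse factors [2, 5, 21]. Truncation at distance $j$ then gives $s\asymp j^d$ on a grid. Nested dissection [8] is classical for exact triangular factors and their inverses [4, 16], and the lower bound of [10] concerns elimination orderings. The closest work on arbitrary factors is by Kelner, Koehler, Meka and Rohatgi [14]. They use a nearly singular Gram matrix with a dense approximate kernel to obstruct sparse preconditioning, obtaining a lower bound $t^{1/20}$ for a regression problem on graphs of treewidth $t$. Exact factors are treated by a similar principle in [17]. We use this principle in Section 3. To our knowledge, matching bounds in terms of sparsity, conditioning and accuracy have not been published for either class.

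Section 2 derives the processes. Sections 3 and 4 prove the lower bounds for preconditioning and for high accuracy. Section 5 contains applications and treats exact orthogonalization of generic planar bases. Section 6 states what remains open.

## 2 Sparse orthogonalization processes

### 2.1 Accuracy and conditioning

Let $X$ have $k$ rows and any number of columns. Let $\sigma_1(AX)\ge\dots\ge\sigma_k(AX)$ be the square roots of the eigenvalues of $G^{1/2}XX^*G^{1/2}$, and put
$$\delta(X)=\max_{i\le k}|\sigma_i(AX)-1|,\qquad \kappa(AX)=\sigma_1(AX)/\sigma_k(AX).$$
For square $X$ we have $\delta(X)=\min_Q\|AX-Q\|$ by [11, Proposition 2.3]. For $\varepsilon<1$, the inequality $\delta(X)\le\varepsilon$ means
$$(1-\varepsilon)^2G^{-1}\le XX^*\le(1+\varepsilon)^2G^{-1}.\tag{2.1}$$
The best scalar multiple of $X$ has error $q(\kappa(AX))$. In particular, $\varepsilon_s(G)\le q$ for $s\ge1$. We use repeatedly that
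$$q(\kappa)\le e^{-2/\kappa}\quad(\kappa\ge1),\qquad q(\kappa)\ge e^{-3/\kappa}\quad(\kappa\ge2).\tag{2.2}$$

A shift converts an estimate for high degrees into one for all degrees.

**Lemma 2.1.** *Let $s,\ell,K\ge1$. Suppose $\varepsilon_s(G+\mu I)\le Kq(\kappa')^\ell$ whenever $\mu\ge0$, $1<\kappa'\le\ell$ and $\operatorname{cond}(G+\mu I)\le\kappa'^2$. If $\operatorname{cond}G\le\kappa^2$, then $\varepsilon_s(G)\le q^{c\ell}$, where $c>0$ depends only on $K$.*

*Proof.* Put $t=1+\log 2K$. By (2.2), $\ell\ge t\kappa'$ implies $Kq(\kappa')^\ell\le\frac12q(\kappa')^{\ell/2}$. This settles the case $\ell\ge t\kappa$. If $\ell\le2t$, use $\varepsilon_s(G)\le q$.

Otherwise $\kappa'=\ell/t$ lies in $(2,\kappa)$. Normalize $\|G\|=1$ and set $\mu=1/(\kappa'^2-1)$. Then $\operatorname{cond}(G+\mu I)\le\kappa'^2$, so some admissible $X$ has error at most $1/2$ for $G+\mu I$. Since $G\le G+\mu I\le(1+\mu\kappa^2)G$,
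$$\kappa(AX)\le3\sqrt{1+\mu\kappa^2}\le6\kappa/\kappa'.$$
Thus $\varepsilon_s(G)\le e^{-\kappa'/(3\kappa)}\le q^{\ell/(9t)}$. □

In the rest of this section we normalize $\kappa^{-2}I\le G\le I$. Let $r_\ell$ be the Chebyshev polynomial of degree $\ell$ for $[\kappa^{-2},1]$, scaled so that $r_\ell(0)=1$. It satisfies $|r_\ell|\le2q^\ell$ on this interval and $r_\ell\ge1$ on $(-\infty,0]$.

### 2.2 Orthogonalization with polynomials in $G$

The following estimate is of a classical type.

**Proposition 2.2.** *In the unstructured class, $\varepsilon_s(G)\le q^{c\log2s}$ for every $s\ge1$.*

*Proof.* The function
$$f(\lambda)=\frac2\pi\int_0^\infty\frac{1-r_\ell(\lambda)/r_\ell(-t^2)}{\lambda+t^2}\,dt$$
is a polynomial of degree at most $\ell-1$. Since $\frac2\pi\int_0^\infty(\lambda+t^2)^{-1}dt=\lambda^{-1/2}$, we have $|\sqrt\lambda f(\lambda)-1|\le2q^\ell$ on $[\kappa^{-2},1]$. Hence $\delta(f(G))\le2q^\ell$, and $f(G)$ has at most $\Delta^{\ell-1}$ nonzeros per column. Take $\ell=1+\lfloor\log_\Delta s\rfloor$. Shifting preserves the pattern of $G$, so Lemma 2.1 applies. □

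### 2.3 Orthogonalization with triangular matrices

Here the geometry can be more general than in the grid class. Suppose each index has a site in $\mathbb Z^d$, at most $b$ indices share a site, and $G_{uv}=0$ when the sites of $u$ and $v$ are more than one apart. Distances are taken in the maximum norm. This covers finite element bases on quasi-uniform meshes.

Write $\|x\|_G=\|Ax\|$, and let $V_\Gamma$ be the space of vectors supported on an index set $\Gamma$. We need a decay estimate with no prefactor depending on $\kappa$.

**Lemma 2.3.** *Let $\ell\ge\kappa$ be an integer and let $\Gamma,\Phi$ be disjoint index sets. Let $\Gamma'\subset\Gamma$ contain every index of $\Gamma$ within distance $2\ell$ of $\Phi$. If $x\in V_{\Gamma'\cup\Phi}$ is $G$-orthogonal to $V_{\Gamma'}$, then*
$$|z^*Gx|\le q^\ell\|z\|_G\|x\|_G\qquad(z\in V_\Gamma).$$

*Proof.* Let $y=G_{\Gamma\Gamma}^{-1}G_{\Gamma\Phi}x_\Phi$ be the $G$-orthogonal projection of $x_\Phi$ onto $V_\Gamma$. Then
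$$\|y\|\le\|x_\Phi-y\|\le\kappa\|x_\Phi-y\|_G\le\kappa\|x\|_G.$$
We have $x=x_\Phi-y'$, where $y'$ is the projection of $x_\Phi$, and hence of $y$, onto $V_{\Gamma'}$. Also $z^*Gx=z^*G(y-y')$.

With the standard Chebyshev polynomial $T_{2\ell+1}$, define
$$r(\lambda)=r_\ell(\lambda)\,\frac{(-1)^\ell T_{2\ell+1}(\sqrt\lambda)}{(2\ell+1)\sqrt\lambda}.$$
This is a polynomial of degree $2\ell$ with $r(0)=1$. The vector $y-r(G_{\Gamma\Gamma})y$ is therefore a polynomial of degree $2\ell-1$ in $G_{\Gamma\Gamma}$ applied to $G_{\Gamma\Phi}x_\Phi$. So it belongs to $V_{\Gamma'}$, and
$$\|y-y'\|_G\le\|r(G_{\Gamma\Gamma})y\|_G\le\frac{2q^\ell}{2\ell+1}\|y\|\le q^\ell\|x\|_G.\qquad\square$$

Let $a=2^p$ be the least power of two with $a\ge8\ell$. The *level* of a site is the largest $i\le p$ such that $2^i$ divides one of its coordinates. Tile $\mathbb Z^d$ by the cubes $av+\{0,\dots,a-1\}^d$, $v\in\mathbb Z^d$, and colour them by $v\bmod2$. The *window* of a cube consists of the sites within distance $a/4$ of it. Distinct windows of the same colour are more than one apart.

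**Algorithm 1** Incomplete orthogonalization in dissection order

1. Order the indices of level less than $p$ by increasing level. They form group $0$.
2. Append the indices of level $p$, one colour at a time. They form groups $1,\dots,2^d$.
3. Orthogonalize each column of group $0$ against all preceding columns of $A$.
4. Orthogonalize each remaining column against the preceding columns of $A$ in the window of its cube.
5. Normalize the resulting vectors and store their coefficients as the columns of $X$.

This is an incomplete upper triangular orthogonalization in the sense of [11, Definition 4.5]. Its columns can be computed independently of each other.

**Theorem 2.4.** *Let $d\ge2$ and $\ell\ge\kappa$. After a suitable translation of the sites, Algorithm 1 gives*
$$\operatorname{nnz}(X)\le Cbk\ell^{d-1},\qquad\|X^*GX-I\|\le2^dq^\ell.$$

*Proof.* Let $u$ have level $i<p$. The corresponding column of $X$ is proportional to the last column of the inverse of the leading principal submatrix of $G$ ending at $u$. It is thus supported on the connected component of $u$ in that submatrix. This component cannot cross a hyperplane on which a coordinate is divisible by $2^{i+1}$. So the column has at most $b2^{(i+1)d}$ nonzeros. The same bound holds for $i=p$, by the size of a window.

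Under a uniformly random translation modulo $a$, a site has level at least $i$ with probability at most $d2^{-i}$. Some translation therefore gives
$$\operatorname{nnz}(X)\le bkd\,2^d\sum_{i=0}^p2^{i(d-1)}\le Cbk\ell^{d-1}.$$

Partition $X^*GX$ by groups. The diagonal block of group $0$ is the identity. In any other group, columns from the same cube are $G$-orthonormal by construction. Columns from different cubes are $G$-orthogonal because their windows are separated. Thus all diagonal blocks are identities.

Let $\Phi$ be one of the groups $1,\dots,2^d$, and let $\Gamma$ be the union of the preceding groups. Let $\Gamma'$ be the part of $\Gamma$ in the windows having the colour of $\Phi$. Every linear combination of the columns of $X$ in group $\Phi$ satisfies the hypotheses of Lemma 2.3. Hence every off-diagonal block has norm at most $q^\ell$, and there are $2^d$ of these in each block row. □

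**Corollary 2.5.** *In the grid class, $\varepsilon_s(G)\le q^{cs^{1/(d-1)}}$ for every $s\ge1$.*

*Proof.* We have $\delta(X)\le\|X^*GX-I\|$. Apply Lemma 2.1 with the largest integer $\ell$ satisfying $C\ell^{d-1}\le s$. If this is zero, use $\varepsilon_s(G)\le q$. □

## 3 Limits of sparse preconditioning

### 3.1 Gram matrices from orthogonal circuits

A *layer* is a real orthogonal $w$-by-$w$ matrix acting separately on disjoint sets of one or two coordinates. A projector $P$ has *depth* $\tau$ if $P=WP_0W^T$, where $P_0$ is a coordinate projector and $W=U_\tau\cdots U_1$ is a product of layers. Identity layers are allowed. By parallel Givens elimination [22], every real orthogonal $w$-by-$w$ matrix is a product of $2w$ layers pairing only consecutive coordinates.

We encode a circuit in a block bidiagonal matrix. This is the clock construction used in [9]; for related lower bounds on query complexity, see [1, 19].

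**Lemma 3.1.** *Let $P$ have depth $\tau$ and let $L\ge\tau$. For each alternative below there is a real square matrix $A_0$ of order $w(L+1)$ and condition number at most $\kappa$, whose Gram matrix $G_0$ has at most five nonzeros per row. For $\tau\le t\le L$, the $t$-th diagonal $w$-by-$w$ block of $G_0^{-1}$ is a positive multiple of*

(a) $I-q^{2t+2}P$;

(b) $I+\gamma_tP$ *with* $\gamma_t\ge\kappa^2/(8(L+1)^2)$, *provided* $L+1\le\kappa/4$.

*Proof.* Put $U_t=I$ for $t>\tau$. For $0<\theta\le1$ and a diagonal matrix $\Sigma_0\ge I$, define
$$(A_0x)_0=\Sigma_0^{-1/2}x_0,\qquad(A_0x)_t=x_t-\theta U_tx_{t-1}\quad(1\le t\le L).$$
Then $G_0$ is block tridiagonal. Its diagonal blocks are diagonal and its subdiagonal blocks are $-\theta U_t$, which gives the sparsity. The diagonal blocks of $G_0^{-1}=A_0^{-1}A_0^{-T}$ are $\Sigma_0$ and
$$\Sigma_t=I+\theta^2U_t\Sigma_{t-1}U_t^T.$$

For (a), take $\theta=q$ and $\Sigma_0=(I-q^2P_0)/(1-q^2)$. Then $\Sigma_t=(I-q^{2t+2}P)/(1-q^2)$ for $t\ge\tau$. The substitution $x_t=U_t\cdots U_1y_t$ makes $A_0$ orthogonally equivalent to a direct sum of bidiagonal matrices of two kinds. One is the identity minus $q$ times the shift. The other has the inverse Gram matrix $(q^{|t-t'|}/(1-q^2))_{t,t'}$, which is Toeplitz with symbol $|1-qz|^{-2}$. All singular values therefore lie in $[1-q,1+q]$, and $(1+q)/(1-q)=\kappa$.

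For (b), take $\theta=1$ and $\Sigma_0=I+vP_0$, where $v=\kappa^2/(8(L+1))$. Then $\Sigma_t=(t+1)I+vP$ for $t\ge\tau$, and $\|A_0\|\le2$. When $v$ is replaced by zero, $A_0^{-1}$ has norm at most $L+1$ and its first block column has norm $\sqrt{L+1}$. Thus
$$\|A_0^{-1}\|^2\le(L+1)^2+v(L+1)\le\kappa^2/4.\qquad\square$$

If $w(L+1)\le k$, we form $A$ as the direct sum of
$$R\ge\frac{ck}{w(L+1)}\tag{3.1}$$
copies of $A_0$ and, on the remaining indices, $\sigma_1(A_0)I$. This matrix is in the unstructured class.

Suppose moreover that the $w$ coordinates form a box in $\mathbb Z^{d-1}$ and the layers pair only neighbours. Regarding $t$ as the last coordinate, $G_0$ couples only neighbouring sites of a $d$-dimensional box. If its sides are at most $N$, disjoint translates cover at least a fraction $2^{-d}$ of the grid. Then $A$ can be taken in the grid class, and (3.1) still holds.

The $w$ indices belonging to one copy and one value of $t$ are called a *slice*.

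### 3.2 Small singular values of $AX$

**Proposition 3.2.** *Let $\alpha,\nu>0$. Suppose $P$ has rank $r\ge\alpha w$ and*
$$\|(I-P)z\|^2\ge\alpha\|z\|^2\quad\text{whenever }\operatorname{nnz}(z)\le\nu.\tag{3.2}$$
*Form $A$ from alternative* (b) *of Lemma 3.1. If*
$$\operatorname{nnz}(X)<R(L-\tau+1)\nu r/4,\qquad0\le h\le Rr/8,\tag{3.3}$$
*then*
$$\sigma_{k-h}(AX)\le\frac{6(L+1)}{\alpha\kappa}\,\sigma_1(AX).$$

*Proof.* We may assume $\sigma_{k-h}(AX)=1$. Put $K=\sigma_1(AX)$. Let $\Pi$ project onto eigenvectors for the $h$ smallest eigenvalues of $G^{1/2}XX^*G^{1/2}$. With $D=G^{-1/2}\Pi G^{-1/2}$,
$$G^{-1}-D\le XX^*\le K^2G^{-1}.\tag{3.4}$$

By (3.3), there is $t\in[\tau,L]$ for which the rows of $X$ in the $R$ slices contain fewer than $R\nu r/4$ nonzeros in total. More than half of these slices contain fewer than $\nu r/2$ nonzeros.

Let $J_i$ be the coordinate embedding of the $i$-th slice. Put $\Sigma=J_i^*G^{-1}J_i$, which is independent of $i$, and $D_i=J_i^*DJ_i$. Since the slices lie in different copies, the columns of all the matrices $G^{-1/2}J_i\Sigma^{-1/2}$ together are orthonormal. Hence
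$$\sum_i\operatorname{tr}(\Sigma^{-1}D_i)\le\operatorname{tr}\Pi=h.$$
At least half of the terms are at most $r/4$.

Choose a slice with both properties and put $Z=J_i^*X$. Rescaling $\Sigma$, $D_i$ and $ZZ^*$ by a common factor, assume $\Sigma=I+\gamma_tP$. Let $B$ be the sum of $zz^*$ over those columns $z$ of $Z$ having at most $\nu$ nonzeros. By (3.2) and (3.4),
$$\alpha\operatorname{tr}B\le\operatorname{tr}((I-P)B)\le K^2\operatorname{tr}((I-P)\Sigma)\le K^2w.$$

Fewer than $r/2$ columns were omitted from $B$. Let $P'$ project onto the part of the range of $P$ orthogonal to them. Its rank exceeds $r/2$, and $P'\le(1+\gamma_t)\Sigma^{-1}$. Thus (3.4) gives
$$\operatorname{tr}B\ge\operatorname{tr}(P'ZZ^*)\ge\operatorname{tr}(P'\Sigma)-\operatorname{tr}(P'D_i)\ge(1+\gamma_t)r/4.$$
Consequently $K^2\ge\alpha^2\gamma_t/4\ge\alpha^2\kappa^2/(32(L+1)^2)$. □

For a real orthogonal $m$-by-$m$ matrix $F$, denote the projector onto its graph by
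$$P_F=\frac12\begin{bmatrix}I&F^T\\F&I\end{bmatrix}.$$
Let $H$ be the orthogonal Walsh-Hadamard matrix of order $m=2^{\tau-1}$. Then $P_H$ has depth $\tau$. Indeed, one layer maps $(x,0)$ to $(x,x)/\sqrt2$, and $\tau-1$ further layers apply $H$ to the second half. The entries of $H$ have modulus $m^{-1/2}$, so for $z=(z_1,z_2)$,
$$|z_2^*Hz_1|\le\frac{\|z_1\|_1\|z_2\|_1}{\sqrt m}\le\frac{\operatorname{nnz}(z)\|z\|^2}{4\sqrt m}.\tag{3.5}$$

**Theorem 3.3.** *Let $s$ and $j$ be as in* (1.2). *Each class contains a matrix $A$ of condition number at most $\kappa$ such that every $X$ with $\operatorname{nnz}(X)\le sk$, with any number of columns, satisfies*
$$\sigma_{k-h}(AX)\le\frac{Cj}{\kappa}\,\sigma_1(AX)\qquad(0\le h\le ck/j).$$

*Proof.* We choose $P$ and $L$ so that $\alpha\ge c$, $L+1\le Cj$ and the first condition in (3.3) holds. The second then follows from (3.1) and $h\le ck/j$. If $L+1\le\kappa/4$, Proposition 3.2 gives the claim. Otherwise $j/\kappa\ge c$ and the claim is trivial.

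In the unstructured class take $P=P_H$ and $L=\tau$. By (3.5), condition (3.2) holds with $\nu=\sqrt m$ and $\alpha=1/4$. The first condition in (3.3) follows from $s<c2^{\tau/2}/(\tau+1)$. The least positive $\tau$ with this property satisfies $\tau\le C\log2s$ and $w(L+1)\le Cs^3\le k$.

For the grid class we use Kashin's theorem [13]. It gives an absolute constant $c_1\in(0,1]$ and, for every $m$, a real $2m$-by-$m$ matrix $V$ with orthonormal columns such that
$$\|Vx\|_1\ge c_1\sqrt{2m}\,\|x\|\qquad(x\in\mathbb R^m).$$
As in [12], such inequalities tensorize. Indeed, suppose $\|V_ix\|_1\ge\beta_i\|x\|$ for $i=1,2$. For a real matrix $Y$, the sum of the moduli of the entries of $V_1YV_2^T$ is at least $\beta_2$ times the sum of the Euclidean norms of the rows of $V_1Y$. By Minkowski's inequality, the latter sum is at least $(\sum_l\|V_1Ye_l\|_1^2)^{1/2}\ge\beta_1\|Y\|_F$.

Put $P=(VV^T)^{\otimes(d-1)}$, $w=(2m)^{d-1}$ and $\beta=c_1^{d-1}$. For a real $z$ with at most $\nu=\beta^2w/4$ nonzeros,
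$$\beta\big(\|z\|-\|(I-P)z\|\big)\le\beta\|Pz\|\le w^{-1/2}\|Pz\|_1\le\tfrac\beta2\|z\|+\|(I-P)z\|.$$
Thus $\|(I-P)z\|\ge\beta\|z\|/4$. Separating real and imaginary parts gives the same inequality for complex $z$. Since $r=2^{1-d}w$, we may take $\alpha=\min\{\beta^2/16,2^{1-d}\}$.

Complete $V$ to an orthogonal matrix and apply this along each axis in turn. This shows that $P$ has depth $\tau=4(d-1)m$, with layers pairing only neighbours. Take $L=2\tau$. The first condition in (3.3) follows from $s<cw$, which holds for some $m\le Cj$. By (1.2), the resulting box fits in the grid. □

## 4 Limits of accuracy

For $j\gg\kappa$ the obstruction comes from exponentially small blocks of $G^{-1}$. Suppose a principal submatrix of $G^{-1}$ is a positive multiple of $I-\rho P_F$, where $0<\rho\le1$. If $\delta(X)\le\varepsilon<1$, then by (2.1) a scalar multiple $Z=\left[\begin{smallmatrix}Z_1\\Z_2\end{smallmatrix}\right]$ of the corresponding rows of $X$ satisfies
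$$\|Z\|\le2,\qquad\|Z_2Z_1^*+\tfrac\rho2F\|\le3\varepsilon.\tag{4.1}$$
We use two choices of $F$.

First let $F=H$ and $\varepsilon\le\rho/12$. Then $|\operatorname{tr}(H^TZ_2Z_1^*)|\ge\rho m/4$. By (3.5), a column $z$ contributes at most $\operatorname{nnz}(z)/\sqrt m$ to this trace. Hence
$$\operatorname{nnz}(Z)\ge\rho m^{3/2}/4.\tag{4.2}$$
This is a bounded-coefficient argument in the spirit of [18].

The second choice avoids the factor $\rho$. Let $4\mid m$ and $0<\rho_0\le1$. Take $F$ from Proposition A.1 with $M=M_0/\rho_0$. Applying that proposition to $-\sqrt{2/\rho}\,Z_1$ and $\sqrt{2/\rho}\,Z_2$ gives
$$\operatorname{nnz}(Z)\ge m^2/400\qquad\text{if }\rho\ge\rho_0\text{ and }\varepsilon\le\rho_0^2/(6M_0).\tag{4.3}$$

**Proposition 4.1.** *Let $s$ and $j$ be as in* (1.2). *The unstructured class and the grid class with $d=2$ each contain a matrix $A$ of condition number at most $\kappa$ such that $\delta(X)\ge cq^{Cj}$ whenever $\operatorname{nnz}(X)\le sk$.*

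*Proof.* In each case we form $A$ from alternative (a) of Lemma 3.1. We then add up the nonzeros in disjoint sets of rows, using (3.1).

*The planar grid.* Put $\tau=4m$, $L=8m$ and $\rho_0=q^{2L+2}$, and take $F$ as in (4.3). Like every real projector of order $2m$, the matrix $P_F$ has depth $\tau$ with layers pairing consecutive coordinates. If $\delta(X)\le\rho_0^2/(6M_0)$, then (4.3) applies to every slice with $\tau\le t\le L$. Hence
$$\operatorname{nnz}(X)\ge R(4m+1)m^2/400\ge ckm.$$
This is impossible for a suitable $m\le Cs$ divisible by four, and the box fits in the grid by (1.2). Thus $\delta(X)\ge cq^{Cs}$.

*The unstructured class with $\kappa\ge50$.* Take $P=P_H$, $L=\tau$ and $\rho=q^{2\tau+2}$. We have $\sqrt2q^2\ge1.3$. If $\delta(X)\le\rho/12$, then (4.2) gives
$$s\ge\frac{c\rho\sqrt m}{\tau+1}\ge\frac{c\,(1.3)^\tau}{\tau+1}.$$
Choose the least positive $\tau$ for which the last expression exceeds $s$. Then $\tau\le C\log2s$. Since $(1.3)^3>2$, also $w(L+1)=2^\tau(\tau+1)\le Cs^3\le k$. Hence $\delta(X)>\rho/12\ge cq^{Cj}$.

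*The unstructured class with $\kappa<50$.* Let $g=2m=2^p$ with $p\ge3$. Put $L=\tau=3p+2$ and $\rho_0=q^{2\tau+2}g^{-3}$. Take $F$ as in (4.3) and write $P_F=VV^T$, where $V$ is real and $g$-by-$m$ with orthonormal columns.

Use $w=3g^2$ coordinates $(i,l,e)$, with $0\le i,l<g$ and $e\in\{0,1,2\}$. Let $P_0$ select the coordinates $(0,l,0)$ with $l<m$. The circuit performs the following steps, in $3p+2$ layers altogether.

1. Apply the Walsh-Hadamard transform in $i$ on the coordinates with $e=0$.
2. For $l<m$, rotate each pair $(i,l,0),(i,l,1)$ with cosine $V_{il}$.
3. Apply the Walsh-Hadamard transform in $l$ on the coordinates with $e=0$.
4. Interchange each $(i,0,0)$ with $(i,0,2)$.
5. Apply the Walsh-Hadamard transform in $l$ on the coordinates with $e=2$.

For $l<m$, the image of the unit vector at $(0,l,0)$ has the entry $g^{-3/2}V_{il}$ at $(i,l',2)$, for every $l'$. So $P$ has $g$ disjoint principal submatrices equal to $g^{-3}P_F$. Each copy therefore contains $g$ disjoint principal submatrices of $G^{-1}$ proportional to $I-\rho_0P_F$.

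If $\delta(X)\le\rho_0^2/(6M_0)$, then (4.3) gives $s\ge c2^p/p$. Choose the least $p\ge3$ violating this. Then $p\le C\log2s$ and $w(L+1)\le Cs^3\le k$. Finally, $q<49/51$ implies $g^{-3}\ge q^{Cp}$, and therefore $\delta(X)\ge cq^{Cj}$. □

**Theorem 4.2.** *Let $\kappa>1$ and let $s,j$ be as in* (1.2). *For the grid class with $d\ge3$, assume also $j\le c\kappa$. Then*
$$q^{Cj}\le\sup_A\varepsilon_s(A^*A)\le q^{cj},$$
*where the supremum is over the matrices in the class with condition number at most $\kappa$. The upper bound holds for every $s\ge1$. The lower bound also holds for $\delta(X)$ with rectangular $X$.*

*Proof.* The upper bounds are Proposition 2.2 and Corollary 2.5.

Let $C_1$ be the constant $C$ of Theorem 3.3. If $j\le\kappa/(2C_1)$, that theorem gives $\kappa(AX)\ge\kappa/(C_1j)\ge2$. By (2.2),
$$\delta(X)\ge e^{-3C_1j/\kappa}\ge q^{3C_1j/2}.$$
This covers the stated range for $d\ge3$. If $j>\kappa/(2C_1)$, then $q^j\le e^{-1/C_1}$. The prefactor in Proposition 4.1 can then be absorbed into the exponent. □

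## 5 Applications and remarks on exact orthogonalization

**Example 5.1.** Let $\kappa\ge2$ and $0<\varepsilon\le1/4$, and let $k$ be large enough in terms of these. Consider the least $s$ that guarantees error $\varepsilon$. In the unstructured class, $\log2s\asymp\kappa\log(1/\varepsilon)$. On a planar grid, $s\asymp\kappa\log(1/\varepsilon)$. For $d\ge3$,
$$c\kappa^{d-1}\le s\le C\big(\kappa\log(1/\varepsilon)\big)^{d-1}.$$

**Example 5.2.** Consider an additive preconditioner $XX^*+YY^*$, where $\operatorname{nnz}(X)\le sk$ and $Y$ has $h$ arbitrary columns spanning a coarse space. By interlacing,
$$\kappa(A[X\ Y])\ge\sigma_1(AX)/\sigma_{k-h}(AX).$$
For the matrix of Theorem 3.3, this is at least $c\kappa/j$ as long as $h\le ck/j$. On a grid this threshold has the correct order. Indeed, group $0$ of Algorithm 1 with $\ell\asymp j$ is exactly orthonormal, and $O(k/j)$ further columns complete it to an orthonormal basis.

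The matrices in Sections 3 and 4 were built for the purpose. For exact orthogonalization in the plane, the worst case is also the generic case. The proof uses a count of the kind familiar from distance labeling [7].

**Theorem 5.3.** *Let $\mathcal L$ be the space of real symmetric matrices on the $N$-by-$N$ grid with a prescribed pattern containing the five-point stencil. Put $m=\lfloor N/2\rfloor$. For all positive definite $G\in\mathcal L$ outside a proper algebraic subset, every complex $X$ with $XX^*=G^{-1}$ satisfies*
$$\operatorname{nnz}(X)\ge m^2(m-1)/4.$$

*Proof.* Fix $y\in\{1,\dots,m\}$. We claim that the entries
$$(G^{-1})_{(i,y),(i',y+m)},\qquad1\le i<i'\le m,\tag{5.1}$$
are algebraically independent functions on $\mathcal L$.

Take $G=I-tW$, where $W$ has weight one on vertical edges, variable weights on horizontal edges, and zeros elsewhere. By the Neumann series, (5.1) equals $t^{m+i'-i}(\Psi_{ii'}+O(t))$, where $\Psi_{ii'}$ is the total weight of the monotone paths between the two sites. In matrix form,
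$$\Psi=(I-S_y)^{-1}\cdots(I-S_{y+m})^{-1}.$$
Here $S_l$ is the $m$-by-$m$ superdiagonal matrix of horizontal weights at height $l$.

By Neville elimination [6], products of $m-1$ unit upper bidiagonal matrices contain a nonempty open set of unit upper triangular matrices. Hence the Jacobian of $(\Psi_{ii'})_{i<i'}$ with respect to the weights has full row rank somewhere. The same then holds for (5.1) for small $t\ne0$, which proves the claim.

Suppose the rows of $X$ at heights $y$ and $y+m$ contain $\nu$ nonzeros. After zero columns are discarded, there are finitely many possible patterns. For each pattern, the entries (5.1) are real polynomials in the $2\nu$ real and imaginary parts of these nonzeros. If $2\nu<m(m-1)/2$, these polynomials satisfy a nontrivial algebraic relation. By the claim, this confines $G$ to a proper algebraic subset.

Outside finitely many such subsets we thus have $\nu\ge m(m-1)/4$ for every $y$. The $m$ sets of rows are disjoint, and summing proves the theorem. □

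**Example 5.4.** Let $h_u$ be the piecewise linear hat functions on a triangulation obtained by halving the squares of the grid. Their nonzero products $h_uh_v$, taken over unordered pairs, are linearly independent. The mass matrices $G_{uv}=\int h_uh_v\,\omega$ with positive continuous densities $\omega$ therefore fill an open subset of the corresponding space $\mathcal L$.

For almost all matrices in this set, Theorem 5.3 requires of the order of $k^{3/2}$ nonzeros. Algorithm 1 with $N<a\le CN$ and no translation is ordinary nested dissection. It is exact and uses $O(k^{3/2})$ nonzeros. For these bases it thus solves the problem of [11, Definition 2.2] up to a constant factor.

## 6 Conclusions

Within the ranges (1.2), the worst-case error of sparse orthogonalization has been determined up to constants in the exponent for unstructured sparse Gram matrices and for planar grids. On grids of every dimension $d\ge2$, the attainable reduction of the condition number has been determined up to a constant factor. Polynomial orthogonalization attains the unstructured rate, and Algorithm 1 attains the grid rates, each combined with a shift when the degree is small.

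Two questions are not settled here. For $d\ge3$ we have not shown that the factor $\log^{d-1}(1/\varepsilon)$ in Example 5.1 is necessary. Also, the lower bounds count the entries of a single matrix $X$, so they do not restrict orthogonalizations stored as products of several sparse factors.

## Appendix A Orthogonal matrices without sparse approximate factors

The following was used in (4.3). Maurey's sampling argument [20] removes the logarithmic loss that a direct count of patterns would cause.

**Proposition A.1.** *There is an absolute constant $M_0\ge8$ with the following property. For $M\ge M_0$ and $m$ divisible by four, there is a real orthogonal $m$-by-$m$ matrix $F$ such that*
$$\|Y_1\|^2\le M,\qquad\|Y_2\|^2\le M,\qquad\|Y_2Y_1^*-F\|\le1/M\tag{A.1}$$
*imply $\operatorname{nnz}(Y_1)+\operatorname{nnz}(Y_2)\ge m^2/400$. The complex matrices $Y_1,Y_2$ may have any common number of columns.*

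*Proof.* The case $m\le20$ is trivial. Otherwise put $\nu=\lceil m^2/400\rceil\le m^2/200$. We show that the matrices $F$ satisfying (A.1) for some factors with at most $\nu$ nonzeros lie in a set of Haar measure less than one.

Stack $Y_1,Y_2$ into $Y$, so that $\|Y\|_F^2\le2mM$. Draw $p=\lceil4mM^4\rceil$ columns independently, with probabilities proportional to their squared norms. Rescale each to norm $\|Y\|_F/\sqrt p$. The resulting matrix $Y'$ satisfies
$$\mathbb E\,Y'Y'^*=YY^*,\qquad\mathbb E\|Y'Y'^*-YY^*\|_F^2\le\|Y\|_F^4/p\le m/M^2.$$
Fix an outcome attaining this bound. Replace a column drawn $i$ times by one copy multiplied by $\sqrt i$, and pad with zero columns. This leaves $Y'Y'^*$ unchanged. Now $Y'$ is $2m$-by-$p$, has at most $\nu$ nonzeros, and satisfies $\|Y'\|_F=\|Y\|_F$. In the trace norm, $Y_2'Y_1'^*$ is within $m/M$ of $Y_2Y_1^*$.

For each set of $\nu$ positions, the Frobenius ball of radius $\varrho=\sqrt{2mM}$ contains a $\varrho/(4M^2)$-net with at most $(9M^2)^{2\nu}$ points. Passing from $Y'$ to a net point changes $Y_2'Y_1'^*$ by at most $2\varrho^2/(4M^2)=m/M$ in the trace norm. Thus $F$ is within trace distance $3m/M$ of one of at most
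$$\binom{2mp}{\nu}(9M^2)^{2\nu}\le(4000e\cdot81M^8)^\nu\le M^{0.045m^2}$$
fixed matrices, provided $M_0$ is large. Two orthogonal matrices $F,F'$ near the same one satisfy
$$\|F-F'\|_F^2\le2\cdot6m/M=12m/M.\tag{A.2}$$

Fix $F'$ and let $F$ be Haar distributed. Put $\beta=\sqrt{48/M}$, which we may assume is less than $1/4$. If (A.2) holds, at least $m/4$ of the first $m/2$ columns of $F$ are within $\beta$ of the corresponding columns of $F'$. Given its predecessors, each of these first $m/2$ columns is uniform on a unit sphere of some dimension $l\ge m/2$.

A ball of radius $\beta$ meets this sphere within a cap of chordal radius $2\beta$. The sphere contains at least $(4\beta)^{-l}$ disjoint caps of that radius, as is seen by lifting a maximal set of points more than $4\beta$ apart from the unit ball of $\mathbb R^l$. Each conditional probability is therefore at most $(4\beta)^{m/2}$. For large $M_0$, the probability of (A.2) is at most
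$$2^m(4\beta)^{m^2/8}=2^m(768/M)^{m^2/16}\le M^{-0.05m^2}.$$
The total measure is thus at most $M^{-0.005m^2}<1$. □
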